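# DETERMINISTIC PRODUCTION PLANNING: WHEN ENUMERATION IS UNAVOIDABLE

Claude

*Autonomous unpublished manuscript*

Single-product planning over $n$ periods with total demand $R$ is studied in the model where cost functions are accessed by evaluation. For convex production costs with set-up costs and linear storage costs, an optimal plan is found with $O(\sqrt n\,2^n\log R)$ evaluations. For $R\ge n^{2n}$ this is shown to be best possible up to a constant factor. The lower bound uses no complexity hypothesis. It holds for randomized algorithms and for instances with equal demands, unit set-up costs, zero storage costs and no capacity limits. For concave production costs with arbitrary capacities and linear storage costs, $2^{n/2}n^{O(1)}$ time suffices, and $2^{\Omega(n/(\log n\log\log n))}$ evaluations are needed in the worst case.

(INVENTORY/PRODUCTION—DETERMINISTIC MODELS; COMPUTATIONAL COMPLEXITY—LOWER BOUNDS)

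## 1. Introduction

A facility has to meet given demands for one product in $n$ periods, without backlogging and at least cost. Florian, Lenstra and Rinnooy Kan [7] classified the variants of this problem under the convention that each value of a cost function is available in unit time. One reduction from KNAPSACK gave them *NP*-hardness for two structured cases: convex costs with unit set-up costs, and concave costs with arbitrary capacities. Demands in the reduction are equal and storage is free.

We ask how far these hardness results can be strengthened in the same model. The reduction uses one period per item, and KNAPSACK is solvable in $2^{n/2}n^{O(1)}$ time [11]. It therefore cannot show that anything like all $2^n$ set-up patterns must be examined. Nor does it distinguish between the two cases.

In §2 we specify the model and recall some related lower bounds.

In §3 we treat convex costs with set-up costs and linear storage costs. For total demand $R\ge n^{2n}$, both the number of evaluations and the running time turn out to be $\Theta(\sqrt n\,2^n\log R)$. The lower bound comes from an instance in which about $2^n/\sqrt n$ set-up patterns are optimal, each at its own marginal price. A variant with $O(\log R)$ periods needs $\Omega(R^{1-\epsilon})$ evaluations, nearly as many as dynamic programming uses. If the functions are given by circuits, the base 2 remains optimal under the strong exponential time hypothesis.

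In §4 we treat concave costs. Here too the hardness is unconditional, but with linear storage costs the problem is solvable in roughly the square root of the time needed in the convex case.

Thus the convex case requires essentially complete enumeration, and the concave case is strictly easier. Table 1 collects the results. They concern exact optimization; a fully polynomial approximation scheme is known [4].

TABLE 1

*Number of Cost Evaluations*

| production costs | lower bound | upper bound | see |
|---|---|---|---|
| arbitrary | $\Omega(R)$ (elementary) | $O(nR)$ [7] | §2 |
| convex, set-up costs | $\Omega(\sqrt n\,2^n\log R)$ if $R\ge n^{2n}$ | $O(\sqrt n\,2^n\log R)$ | §3 |
| convex, set-up costs | $\Omega((2-\epsilon)^n)$ if $R\ge C^n$ | $O(\sqrt n\,2^n\log R)$ | §3 |
| convex, set-up costs | $\Omega(R^{1-\epsilon})$ if $n\ge C\log R$ | $O(nR)$ [7] | §3 |
| concave, capacity limits | $2^{\Omega(n/(\log n\log\log n))}$, $R$ unrestricted | $2^{n/2}n^{O(1)}$ | §4 |

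Lower bounds hold for equal demands and zero storage costs. Upper bounds hold for arbitrary demands, arbitrary capacities and linear storage costs. The constant $C$ depends on $\epsilon$.

## 2. General Case

We use the notation of [7]. Period $i$ has an integer demand $r_i\ge0$, a capacity $c_i$ that is an integer or infinite, and a set-up cost $b_i\ge0$. Write $R_i=r_1+\dots+r_i$ and $R=R_n\ge2$.

Production costs are $p_i(0)=0$ and $p_i(x)=b_i+p_i'(x)$ for $x>0$. The function $p_i'$ is nondecreasing, vanishes at 0, and is linear between consecutive integers. Accordingly, we specify and evaluate cost functions at integers only.

A *plan* is an integer vector $x$ with $0\le x_i\le c_i$ whose inventories $I_i=x_1+\dots+x_i-R_i$ are nonnegative, with $I_n=0$. Its cost is
$$\sum_i\bigl(p_i(x_i)+h_i(I_i)\bigr).$$
Linear storage costs $h_i(I)=\bar h_iI$ can be removed by adding $(\bar h_i+\dots+\bar h_n)x$ to $p_i'(x)$, which changes the cost of every plan by the same constant. We assume that this has been done.

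An algorithm is told the demands, capacities and set-up costs, and learns about the $p_i$ by evaluating them. In upper bounds, evaluations and arithmetic operations take unit time, and the algorithms are deterministic. In lower bounds, only the worst-case number of evaluations is counted. The algorithm may then be randomized, and it must return an optimal plan with probability at least $2/3$ on every instance.

For arbitrary cost functions the situation is simple. The dynamic program of [7] needs $O(nR)$ different values. Conversely, take two periods with demand $r$ each and $p_1(x)=p_2(x)=x$, and lower $p_1$ by $1/2$ at one unknown integer in $[r,2r]$. Finding that integer takes $\Omega(R)$ evaluations. This argument fails for convex or concave costs, since a linear function cannot be lowered at an isolated interior point without leaving either class.

Several related lower bounds are known. Hochbaum [10] showed that convex resource allocation without set-up costs has no strongly polynomial algorithm in the comparison and algebraic tree models. Halman, Orlin and Simchi-Levi [9] proved oracle inapproximability results for newsvendor models. Dey and Shah [5] gave lot-size instances on which every branch-and-bound tree has at least $2^{n/2-1}$ leaves; those instances are easy for dynamic programming.

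Closest in form to our result is the bound of Basu, Jiang, Kerger and Molinaro [3]. They show that convex minimization in $n$ integer and $d$ continuous variables needs $\Omega(2^nd\log(1/\epsilon))$ first-order queries. As in that line of work, we attach a separate search problem to each of exponentially many integer patterns. Their objective, however, may be any jointly convex function. Ours consists of $n$ functions of one variable, shared by all patterns, and the set-up variables enter through a known linear term. The difficulty is to fit the search problems into so little structure.

## 3. Convex Costs

In this section all $p_i'$ are convex. Fixing the set of periods with a set-up leaves a convex problem. We first show that all but a fraction $O(1/\sqrt n)$ of these sets can be skipped.

PROPOSITION 1. *With convex production costs, arbitrary set-up costs and capacities, and linear storage costs, an optimal plan can be found with $O(\sqrt n\,2^n\log R)$ evaluations, in $O(n2^n+\sqrt n\,2^n\log R)$ time.*

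PROOF. Put $\theta_i=\min\{p_i(x)/x:1\le x\le c_i\}$, where we may assume $c_i\le R$. If $c_i=0$, put $b_i=\theta_i=0$. The increment of $p_i(x)/x$ has the sign of $x(p_i(x+1)-p_i(x))-p_i(x)$, which is nondecreasing in $x$. So $\theta_i$ is found by bisection.

Fix an interval $P=\{l+1,\dots,u\}$ with $t$ periods and demand $D=R_u-R_l$. A *subplan* is a plan for $P$ that starts and ends without inventory. For $S\subseteq P$ and a vector $x$ that vanishes outside $S$, call $\sum_{i\in S}(b_i+p_i'(x_i))$ the *charge*. It is at least the true cost.

Let $A_S$ be the problem of minimizing the charge over integers $0\le x_i\le c_i$ with $\sum_{i\in S}x_i=D$, ignoring the intermediate inventories. This is a separable convex allocation problem, which the algorithm of Frederickson and Johnson [8] solves in $O(t\log R)$ time.

*The candidates.* Let $P^-$ consist of the $\lceil t/2\rceil$ periods with smallest $\theta_i$, let $\theta$ be the largest of these values, and let $P^+=P\setminus P^-$. Find by bisection an integer minimizer $z_i\in[0,c_i]$ of the convex function
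$$e_i(x)=b_i+p_i'(x)-\theta x .$$
Then $e_i(z_i)\le0$ on $P^-$ and $e_i(z_i)\ge0$ on $P^+$. The charge equals $\theta D+\sum_{i\in S}e_i(x_i)$.

Call $S$ *lean* if
$$\sum_{i\in S,\ i\ge j}z_i\le R_u-R_{j-1}\qquad(j\in P),$$
and *ample* if
$$\sum_{i\in S,\ i\le j}z_i\ge R_j-R_l\qquad(j\in P).$$
A *candidate* is either a lean set that ceases to be lean when any further period of $P^-$ is added, or an ample set that ceases to be ample when any of its periods in $P^+$ is deleted.

Subsets of lean sets are lean. Hence the candidates of the first kind with a given intersection with $P^+$ form an antichain. The same holds for those of the second kind with a given intersection with $P^-$. By Sperner's theorem [16], an antichain on $a$ elements has at most $\binom a{\lfloor a/2\rfloor}$ members. There are therefore $O(2^t/\sqrt t)$ candidates. A set is tested in $O(t)$ time, using running minima of the slacks in the displayed inequalities.

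*The algorithm.* For every candidate $S$, solve $A_S$, and keep the solution if it exists and is a subplan. Let $E_{lu}$ be the least charge kept, or $\infty$ if there is none. Concatenate subplans along a shortest path from 0 to $n$ with arc lengths $E_{lu}$. There are $n-t+1$ intervals of length $t$, and summation over $t$ gives the stated bounds.

*Correctness.* Take an optimal plan with as many zero inventories as possible. Let $l<u$ be consecutive times of zero inventory, with $I_0=0$, and let $E^*$ be the cost of the subplan between them. By this choice, every subplan of cost $E^*$ has positive inventory at $l+1,\dots,u-1$. It suffices to show that $E_{lu}=E^*$.

Call $S$ *good* if some subplan $x$ vanishing outside $S$ has charge $E^*$. In that case every optimal solution $x^\circ$ of $A_S$ is a subplan of charge $E^*$. Indeed, if $x\ne x^\circ$, choose $i,j$ with $x_i<x_i^\circ$ and $x_j>x_j^\circ$. Move one unit from $j$ to $i$ in $x$, and one unit from $i$ to $j$ in $x^\circ$. By convexity the sum of the two charges does not rise. That of $x^\circ$ cannot fall, so that of $x$ does not rise. The intermediate inventories of $x$ were positive, so the result is again a subplan of charge $E^*$. Repetition leads to $x^\circ$.

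It remains to find a good candidate. Start with any good $S$, and take an optimal solution $x$ of $A_S$ that minimizes $\sum_{i\in S}|x_i-z_i|$. If $x_i>z_i$ and $x_j<z_j$ for some $i,j\in S$, moving a unit from $i$ to $j$ would not raise the charge. Hence one of two cases applies.

(a) *$x\ge z$ on $S$.* Then $S$ is lean, because a subplan produces at most $R_u-R_{j-1}$ in periods $j,\dots,u$. Suppose that $S\cup\{i\}$ is lean for some $i\in P^-\setminus S$. The total surplus $\sum_{h\in S}(x_h-z_h)$ is then at least $z_i$. Put $x_i=z_i$ and remove $z_i$ units of surplus, latest first.

If surplus remains in $j,\dots,u$, all removed units came from there, so production in these periods has not increased. If none remains, leanness bounds that production by $R_u-R_{j-1}$. We thus have a subplan. Its charge has not risen, since $e_i(z_i)\le0$ and the other amounts moved toward their minimizers. Case (a) still applies, and we repeat until the set is a candidate.

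(b) *$x\le z$ on $S$.* Then $S$ is ample. Suppose that $S\setminus\{i\}$ is ample for some $i\in P^+\cap S$. The total shortfall $\sum_{h\in S\setminus\{i\}}(z_h-x_h)$ is then at least $x_i$. Delete $i$ and use its $x_i$ units to fill shortfalls, earliest first.

If a shortfall remains in $l+1,\dots,j$, production in these periods has not decreased. If none remains, it is at least $R_j-R_l$ by ampleness. The deleted term $e_i(x_i)$ was nonnegative, so the charge has not risen. Again we repeat until the set is a candidate. Q.E.D.

We now show that no further saving is possible. Let $Q(n,R)$ be the number of evaluations needed on instances with at most $n$ periods and total demand at most $R$ that have *convex costs, unit set-up costs, equal demands, zero storage costs and no capacity limits*. This is the class of Proposition 2(c) in [7].

PROPOSITION 2. *Let $k,\ell\ge1$ and $1\le m<s$ be integers with $N=\binom sm^k\ge6$, and let $n=ks+1$. Put $\omega=(32m)^{ks}$ if $m\ge2$, and $\omega=(32s)^k$ if $m=1$. Then*
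$$Q\bigl(n,\ 256\,n^5(2m+2)^k\,\omega\,4^\ell\bigr)\ \ge\ \tfrac14\,\ell mN .$$

The idea is easiest to see for $k=1$. Periods receive rapidly increasing weights $w_i$, and a set-up pattern of total weight $W$ operates at marginal price $2W$. Convexity then makes its cost grow like $W^2$, and this growth must be cancelled if all patterns are to tie. We refund each cross term $w_iw_j$ of $W^2$ through the cost function of the lighter of the two periods. That period can read off the heavier members of the pattern from its own production amount, and the refund is too small to destroy its convexity.

We also need functions that conceal their minimum. The following lemma is proved in the Appendix.

LEMMA. *Let $L=2\cdot4^\ell$. For each string $z\in\{-1,1\}^\ell$ there are an integer $a(z)\in(0,L)$ and two convex functions on the real line, a plain one $\psi_z$ and a marked one $\psi_z^*$, with the following properties.*

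(a) *$\psi_z\ge0$, $\psi_z(a(z))=0$ and $\psi_z^*(a(z))<0$.*

(b) *All these functions coincide outside $(0,L)$. Their slopes lie in $[-\frac18,\frac18]$, and their values at $t$ lie in $[-1,(|t|+L)/8]$.*

(c) *Let $\mu$ functions be drawn with independent uniform strings, and let one of them, chosen uniformly and independently, be marked. With probability at least $1-2q/(\ell\mu)$, an algorithm making at most $q$ evaluations receives the same answers as if none were marked.*

PROOF OF PROPOSITION 2. Number the periods $0,\dots,ks$. For $d=1,\dots,k$, block $d$ consists of periods $(d-1)s+1,\dots,ds$. A *selection* consists of period 0 and exactly $m$ periods from each block. There are $N$ selections.

*Step 1: weights.* Define weights for the periods $i\ge1$ by
$$w_i=B^{i-1},\quad B=32m\qquad(m\ge2),$$
$$w_{(d-1)s+a}=aB^{d-1}\quad(1\le a\le s),\quad B=32s\qquad(m=1).$$
For a selection $S$, let $W_{>i}(S)$ be the weight of its periods after $i$, and let $U_d(S)$ be its weight in blocks $d,\dots,k$. Put $W=U_1$ and $U_{k+1}=0$. Then $1\le W\le\omega$. By uniqueness of base-$B$ expansions, $U_d(S)$ determines $S$ in blocks $d,\dots,k$.

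Let $i\in S\cap T$ lie in block $d$, and write
$$\Delta=U_d(T)-U_d(S),\qquad\delta=W_{>i}(T)-W_{>i}(S).$$
If $\Delta=0$, then $\delta=0$. If $\Delta\ne0$, we claim that
$$4mw_i|\delta|\le\Delta^2/2,\qquad 0\le W(S)-U_d(S)\le|\Delta|/8. \tag{1}$$
The second statement holds because $\Delta$ is a multiple of the least weight in block $d$, and $W(S)-U_d(S)$ is at most $1/31$ of that weight.

For the first, assume $\delta\ne0$. It suffices to show that $|\delta|\le2|\Delta|$ and $|\Delta|\ge16mw_i$. If $m=1$, then $\delta=\Delta$ is a multiple of $B^d\ge32w_i$. If $m\ge2$, let $j>i$ be the last period in which $S$ and $T$ differ. Both $|\delta|$ and $|\Delta|$ are within $w_j/31$ of $w_j$, and $w_j\ge32mw_i$. This proves (1).

*Step 2: amounts, costs and prices.* For a selection $S$, whose name we omit on the right-hand sides, define
$$\lambda(S)=2W,\qquad\xi_0(S)=2mW,\qquad v_0(S)=2mW^2,$$
and, for $i\in S$ in block $d$,
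$$\xi_i(S)=2^d(U_d-2mw_i),\qquad v_i(S)=2^d\bigl(U_d^2-2mw_i(w_i+2W_{>i})\bigr).$$
Over the members of $S$ in block $d$, the $w_i$ add up to $U_d-U_{d+1}$, and the $w_i(w_i+2W_{>i})$ add up to $U_d^2-U_{d+1}^2$. The block therefore contributes $m(2^{d+1}U_{d+1}-2^dU_d)$ to $\sum\xi_i$ and $m(2^{d+1}U_{d+1}^2-2^dU_d^2)$ to $\sum v_i$. Both sums telescope, and with period 0 included we obtain
$$\sum_{i\in S}\xi_i(S)=\sum_{i\in S}v_i(S)=0. \tag{2}$$

For $i\in S\cap T$, put
$$\sigma=v_i(T)-v_i(S)-\lambda(S)\bigl(\xi_i(T)-\xi_i(S)\bigr).$$
If $i=0$, then $\sigma=2m(W(T)-W(S))^2$. If $i$ is in block $d$, then by (1)
$$\sigma=2^d\bigl(\Delta^2-4mw_i\delta-2(W(S)-U_d(S))\Delta\bigr)\ge2^d\Delta^2/4 .$$
Hence
$$\sigma\ge0\ \text{ for all } i,\qquad \sigma\ge\tfrac12\bigl(W(T)-W(S)\bigr)^2\ \text{ for } i\le s. \tag{3}$$

*Step 3: local cost functions.* Put
$$H=16mL,\qquad Y=2^{k+2}m\omega H,\qquad M=2nY,\qquad K=k(m+1)^k .$$
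The demand in every period is
$$r=M\bigl(mkK+(m+1)^k-1\bigr).$$
Since $mk+1\le n$ and $km^2\le n^2$, the total demand $R=nr$ is at most $256n^5(2m+2)^k\omega4^\ell$.

Let $M_0=(n-1)r$, let $M_i=M(K+(m+1)^{d-1})$ for $i$ in block $d$, and put
$$y_i(S)=M_i+H\xi_i(S)\qquad(i\in S).$$
By (2) and the bound $|\xi_i|\le2^{k+1}m\omega$,
$$\sum_{i\in S}y_i(S)=R,\qquad|y_i(S)-M_i|\le Y/2. \tag{4}$$

A *site* is a pair $(i,S)$ with $i\in S$ and $1\le i\le s$. There are $mN$ sites. Each site receives a string and the corresponding plain or marked function from the Lemma, which we denote by $\phi_{i,S}$. For the other pairs with $i\in S$, put $\phi_{i,S}=0$. Define the convex functions
$$f_{i,S}(x)=Hv_i(S)+\lambda(S)\bigl(x-y_i(S)\bigr)+\phi_{i,S}\bigl(x-y_i(S)\bigr),\qquad f_i=\max_{S\ni i}f_{i,S}.$$
We claim that, for $i\in T$,
$$f_i(y_i(T)+t)=f_{i,T}(y_i(T)+t)\quad\text{if }t=0,\text{ or if }i\le s\text{ and }|t|\le mL. \tag{5}$$
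For $i>s$ this follows from $\sigma\ge0$. Let $i\le s$, let $S\ne T$ contain $i$, and put $\Delta=W(T)-W(S)$, a nonzero integer. If $i\ge1$, then $y_i(T)-y_i(S)=2H\Delta$; if $i=0$, the $\phi$-terms vanish. By (3) and part (b) of the Lemma, $f_{i,T}-f_{i,S}$ at $y_i(T)+t$ is at least
$$\frac{H\Delta^2}2-2|\Delta||t|-1-\frac{2H|\Delta|+|t|+L}8\ \ge\ |\Delta|\Bigl(\frac H4-\frac{9mL}4-1\Bigr)>0 .$$
This proves (5).

Each $f_i$ is increasing, since $\lambda\ge2$. Also $H|v_i|\le Y\omega$, so on $[0,R]$ we have
$$|f_i|\le Y\omega+2\omega R+R\le R^2 .$$

*Step 4: the instance.* With $\Lambda=2nR^3$, define
$$g_i(x)=\max\Bigl\{f_i(x),\ \Lambda\,\frac{|x-M_i|-Y}{M_i-Y}\Bigr\},\qquad b_i=1,\qquad p_i'(x)=x+\frac{g_i(x)}\Lambda-1 .$$
The function $g_i$ is convex, its slopes are at least $-\Lambda$, and $g_i(0)=\Lambda$. So $p_i'$ is convex, nondecreasing and zero at 0. Its values at $0,\dots,R$ are rationals of $O(\log R)$ bits. The cost of a plan is $R+\Gamma(x)/\Lambda$, where
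$$\Gamma(x)=\sum_{i:\,x_i>0}g_i(x_i).$$
On $[0,R]$ we always have $g_i\ge-R^2$. Moreover, $g_i(x)=f_i(x)$ if $|x-M_i|\le Y-1$, and $g_i(x)\ge2nR^2$ if $|x-M_i|\ge Y+1$.

(A) *If a selection $S$ has a marked site, some plan has $\Gamma<0$.*

For each site $(i,S)$, let $t_i=a(z)$, where $z$ is its string. Let $t_0$ be minus the sum of these $m$ numbers, and let $t_i=0$ for $i>s$. Produce $y_i(S)+t_i$ in each period $i\in S$ and nothing elsewhere. The total is $R$, and $x_0\ge M_0+2mH-mL\ge(n-1)r$. So period 0 covers all demands but the last, as in the reduction of [7], and we have a plan. By (2), (4) and (5), $\Gamma=\sum_{i\in S}\phi_{i,S}(t_i)$. This is negative by part (a) of the Lemma.

(B) *If a plan has $\Gamma<0$, its producing periods form a selection with a marked site.*

Let $S$ be the set of producing periods. It contains 0, and $|x_i-M_i|\le Y$ for all $i\in S$. Hence $\sum_{i\in S\setminus\{0\}}M_i$ differs from $r$ by at most $nY<M$. Both are multiples of $M$, so they are equal. If $S$ has $n_d$ periods in block $d$ and $\nu=\sum_dn_d$, this says that
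$$\nu K+\sum_dn_d(m+1)^{d-1}=mkK+(m+1)^k-1 .$$
For $\nu>mk$ the left side is too large. For $\nu<mk$ it is at most $(mk-1)K+mk(m+1)^{k-1}<mkK$. So $\nu=mk$, and $(m+1)^k-1$ is written as a sum of $mk$ powers of $m+1$.

Carrying transforms this sum into the base-$(m+1)$ expansion, which also has $mk$ terms. Every carry reduces the number of terms, so none occurs. Thus all $n_d$ equal $m$, and $S$ is a selection. By (2) and (4),
$$0>\Gamma(x)\ge\sum_{i\in S}f_{i,S}(x_i)=\sum_{i\in S}\phi_{i,S}\bigl(x_i-y_i(S)\bigr),$$
so one of its sites is marked.

*Step 5: counting evaluations.* Draw all strings independently and uniformly, and mark one uniformly chosen site. For fixed $i$ in block 1, the intervals $y_i(S)+(0,L)$ are disjoint. By part (b) of the Lemma, any evaluation of a production cost can therefore be answered with at most one evaluation of one site function.

By (A) and (B), an optimal plan identifies the selection with the marked site. On the instance with the same strings and no mark, the output of an algorithm is independent of the mark, so it names that selection with probability at most $1/N$. By part (c) of the Lemma, an algorithm making $q$ evaluations succeeds with probability at most
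$$\frac1N+\frac{2q}{\ell mN}.$$
As $N\ge6$, success with probability $2/3$ requires $q\ge\ell mN/4$. Q.E.D.

PROPOSITION 3. *For every $\epsilon\in(0,1)$ there is a constant $C$ such that, for sufficiently large $n$ and $R$,*

(a) *$Q(n,R)=\Theta(\sqrt n\,2^n\log R)$ if $R\ge n^{2n}$;*

(b) *$Q(n,R)=\Omega((2-\epsilon)^n)$ if $R\ge C^n$;*

(c) *$Q(n,R)=\Omega(R^{1-\epsilon})$ if $n\ge C\log R$.*

*The implied constants in (b) and (c) depend on $\epsilon$.*

PROOF. (a) Take $k=1$, $s=n-1$ and $m=\lfloor s/2\rfloor$, so that $mN=\Theta(\sqrt n\,2^n)$. For large $n$ the demand bound in Proposition 2 is at most $n^{3n/2}4^\ell$. We may therefore take $\ell=\lfloor\frac14\log_4R\rfloor$. The upper bound is Proposition 1.

(b) Fix an even $s\ge4$ with $\binom s{s/2}\ge(2-\epsilon)^s$. Take $m=s/2$, $k=\lfloor(n-1)/s\rfloor$ and $\ell=1$. The demand bound is $2^{O(n)}$, and $N\ge(2-\epsilon)^{n-s}$.

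(c) Fix $s$ with $s\ge(256s)^{1-\epsilon}$, and take $m=\ell=1$ and $k=\lfloor\log R/\log(256s)\rfloor$. There are $O(\log R)$ periods. For large $k$ the demand bound is
$$1024(ks+1)^5(128s)^k\le(256s)^k\le R,$$
and $N=s^k=\Omega(R^{1-\epsilon})$. Q.E.D.

In case (a), the running time of Proposition 1 is optimal as well. One might hope to do better by inspecting the programs that compute the costs. The next result makes this unlikely.

PROPOSITION 4. *Let the cost functions be given by Boolean circuits. Suppose that, for some $\epsilon\in(0,1)$, the instances defining $Q$ can be solved in time $(2-\epsilon)^n$ times a polynomial in the input length. Then satisfiability of formulas in $\nu$ variables can be decided in time $(2-\epsilon)^\nu$ times a polynomial, contrary to the strong exponential time hypothesis [12].*

PROOF. Use the construction with $k=\ell=1$, $m=\lfloor s/2\rfloor$ and fixed strings, where $s=\nu+O(\log\nu)$ is chosen so that $N\ge2^\nu$. Order the selections by weight, and identify the first $2^\nu$ of them with the truth assignments. Mark the sites of a selection exactly when its assignment satisfies the formula. By (A) and (B), the optimal cost is below $R$ if and only if the formula is satisfiable.

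It remains to evaluate $f_i(x)$ in polynomial time. If $i\in S\cap T$ and $W(S)<W(T)$, then $y_i(S)<y_i(T)$, and $f_{i,T}-f_{i,S}$ has slopes at least $2-\frac14$. By (5), the maximum defining $f_i(x)$ is therefore attained by one of the at most two selections whose points $y_i(S)$ are nearest to $x$ from the left and from the right.

The order by weight is the colexicographic order, in which subsets of a given size can be ranked and recovered from their rank in polynomial time. So the two selections are found by bisection, and their marks by evaluating the formula. All numbers have $O(n\log n)$ bits. Q.E.D.

## 4. Concave Costs

Now let all $p_i$ be concave, with arbitrary capacities. Florian and Klein [6] proved that some optimal plan splits into subplans in each of which every period, with at most one exception, produces either nothing or its capacity.

We combine this with the splitting technique of Horowitz and Sahni [11] and with matrix searching. The latter was applied to lot sizing by Aggarwal and Park [2], and to the exceptional period by Papadopoulos [15]. The purpose is to show that Proposition 3 has no counterpart for concave costs.

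PROPOSITION 5. *With concave production costs, arbitrary capacities and linear storage costs, an optimal plan can be found in $2^{n/2}n^{O(1)}$ time.*

PROOF. It suffices to treat a fixed interval, with demand $D$, and a fixed exceptional period $f$. Divide the other periods into an earlier and a later half, and list the at most $2^{n/2}$ patterns of zero and full production for each. If two patterns produce $\alpha$ and $\beta$, then $x_f=D-\alpha-\beta$.

Express the inventory constraints before $f$ as lower bounds on production in initial segments, and the others as upper bounds on production in final segments. Suppose that the earlier half lies entirely before $f$. Each constraint, including $0\le x_f\le c_f$, then either concerns the earlier pattern alone or depends on it only through $\alpha$. Discard the earlier patterns that violate a constraint of the first type, and sort the rest by $\alpha$. Each later pattern is compatible with an interval of this list. Split that interval into $O(n)$ dyadic ranges.

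For each dyadic range, sort the later patterns assigned to it by $\beta$. The total costs form a complete matrix whose entries are a row term plus a column term plus $p_f(D-\alpha-\beta)$. By concavity this is a Monge matrix, so its row minima can be found in time linear in the number of rows and columns [1]. Each pattern occurs in $O(n)$ matrices.

If the earlier half does not lie entirely before $f$, the later half lies entirely after $f$, and we exchange their roles. Q.E.D.

The hardness in Proposition 2(b) of [7] can nevertheless be made unconditional. We use the binary encoding of points on a parabola, a device familiar from the study of projections of 0/1-polytopes [13].

PROPOSITION 6. *With concave production costs and arbitrary capacities, $2^{\Omega(n/(\log n\log\log n))}$ evaluations are needed in the worst case, even for equal demands and zero set-up and storage costs.*

PROOF. Let $Z=2^\kappa$. There is a circuit of $O(\kappa\log\kappa\log\log\kappa)$ NAND gates that squares a $\kappa$-bit integer $z$ [17]. Introduce a 0–1 variable for every input bit and every gate output, and a 0–1 slack variable for every gate. A gate with inputs $u,u'$, output $u''$ and slack $e$ is described by
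$$u+u'+2u''+e=3 .$$
The left side is at most 5. Multiplying these equations by distinct powers of 6 and adding them therefore gives one equivalent equation $\sum_{j=1}^ta_jy_j=A$.

Its 0–1 solutions correspond to $z=0,\dots,Z-1$. On them, $z=\sum\alpha_jy_j$ and $z^2=\sum\beta_jy_j$, where the nonnegative coefficients $\alpha_j$ and $\beta_j$ read off the input and output bits.

Take periods $0,\dots,t+1$, each with demand $r=2ZA+Z-1$. With $G=Z^2$, let $p_i(x)=Gx+q_i(x)$, where
$$\begin{aligned}
c_0&=(t+1)r,& q_0(x)&=-Gx,\\
c_j&=2Za_j+\alpha_j,& q_j(x)&=\beta_jx/c_j+G\min\{x,c_j-x\}\quad(1\le j\le t),\\
c_{t+1}&=Z-1,& q_{t+1}(x)&=(Z-1)^2-(Z-1-x)^2 .
\end{aligned}$$
Each $p_i$ is concave and nondecreasing on $[0,c_i]$. Total production is fixed, so we compare plans by the quantity $Gc_0+\sum_iq_i(x_i)$.

This quantity is at least $G$ unless $x_0=c_0$ and $x_j=c_jy_j$ with $y_j\in\{0,1\}$ for $j=1,\dots,t$. In the latter case, the condition of zero final inventory reads
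$$2Z\Bigl(\sum a_jy_j-A\Bigr)=Z-1-\sum\alpha_jy_j-x_{t+1}.$$
The right side is less than $Z$ in absolute value, so both sides vanish. This leaves one plan for each $z$, with $x_{t+1}=Z-1-z$. All $Z$ of these plans are feasible and have the same value $(Z-1)^2<G$.

Now lower $q_{t+1}$ by $1/2$ at one uniformly chosen point of $\{1,\dots,Z-1\}$. Its second differences were $-2$, so $p_{t+1}$ stays concave, and it stays nondecreasing. The unique optimal plan reveals the chosen point. With $q$ evaluations the point is identified with probability at most $(q+1)/(Z-1)$. Hence $\Omega(2^\kappa)$ evaluations are needed, while $n=O(\kappa\log\kappa\log\log\kappa)$. Q.E.D.

## 5. Summary

For convex production costs with set-up costs and linear storage costs, the complexity of exact production planning in the evaluation model is $\Theta(\sqrt n\,2^n\log R)$ once $R\ge n^{2n}$. Equal demands, unit set-up costs and free storage do not reduce it by more than a constant factor.

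The concave case with linear storage costs is also unconditionally intractable, but exponentially easier. Our bounds for it do not meet, and we do not know whether it requires $2^{\Omega(n)}$ evaluations. For convex costs, the exact trade-off between $n$ and $R$ when $\log R=\Theta(n)$ also remains open.

## Appendix. Concealing the Minimum of a Convex Function

We prove the Lemma by a version of the nested-interval construction of Nemirovski and Yudin [14]. For $j=0,\dots,\ell$ put $\rho_j=4^{\ell-j}$. Given $z$, let $a_0=4^\ell$ and $a_j=a_{j-1}+2z_j\rho_j$, and define
$$J_j(z)=(a_j-\rho_j,\ a_j+\rho_j),\qquad V_j(t)=8^{-j-1}\bigl(|t-a_j|-\tfrac34\rho_j\bigr),$$
$$\psi_z^*=\max_jV_j,\qquad\psi_z=\max\{0,\psi_z^*\},\qquad a(z)=a_\ell .$$
The intervals $J_j(z)$ are nested, and $J_0=(0,L)$. Intervals of level $j$ that belong to different prefixes $z_1,\dots,z_j$ are disjoint.

For $h\ge j$ we have $|a_h-a_j|<\frac23\rho_j$. Hence every $V_j$ is negative at $a_\ell$, which gives (a).

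If $t\notin J_j(z)$ and $h>j$, then
$$V_h(t)\le8^{-j-2}\cdot\tfrac53|t-a_j|\le8^{-j-1}\cdot\tfrac14|t-a_j|\le V_j(t),$$
and $V_j(t)>0$. Consequently,
$$t\notin J_j(z)\ \Longrightarrow\ \psi_z(t)=\psi_z^*(t),\text{ and this value depends only on }t\text{ and }z_1,\dots,z_j. \tag{6}$$
The case $j=0$ gives the first assertion of (b). The bounds on slopes and values follow from the definition of $V_j$.

For (c), we allow a stronger kind of query. The algorithm names one of the functions and guesses a string $u$. It is told the true string $z$ up to and including the first position where $u$ is wrong. If $u=z$, it is also told whether the function is marked.

Such a query can replace an evaluation at $t\in(0,L)$. Choose $u$ so that $t\in J_j(u)$ for the largest possible $j$. If the first wrong position is $h$, then $t\notin J_h(z)$, by the choice of $u$ and the disjointness of the intervals. The value then follows from (6). If no position is wrong, the function is known completely.

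Run the algorithm with no function marked. Given the history, the unrevealed entries of the strings are independent and uniform. Each query therefore reveals at most two new entries in expectation. After $q$ queries, the expected number of completely revealed strings is at most $2q/\ell$.

The position of the mark is independent of this run, so it falls on one of these strings with probability at most $2q/(\ell\mu)$. Otherwise the mark changes no answer. Q.E.D.

## References

1. Aggarwal, A., Klawe, M. M., Moran, S., Shor, P. and Wilber, R., "Geometric Applications of a Matrix-Searching Algorithm," *Algorithmica*, Vol. 2 (1987), pp. 195–208.
2. Aggarwal, A. and Park, J. K., "Improved Algorithms for Economic Lot Size Problems," *Operations Res.*, Vol. 41 (1993), pp. 549–571.
3. Basu, A., Jiang, H., Kerger, P. and Molinaro, M., "Information Complexity of Mixed-Integer Convex Optimization," arXiv:2308.11153, 2023.
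4. Chubanov, S., Kovalyov, M. Y. and Pesch, E., "An FPTAS for a Single-Item Capacitated Economic Lot-Sizing Problem with Monotone Cost Structure," *Math. Programming*, Vol. 106 (2006), pp. 453–466.
5. Dey, S. S. and Shah, P., "Lower Bound on Size of Branch-and-Bound Trees for Solving Lot-Sizing Problem," arXiv:2112.03965, 2021.
6. Florian, M. and Klein, M., "Deterministic Production Planning with Concave Costs and Capacity Constraints," *Management Sci.*, Vol. 18 (1971), pp. 12–20.
7. Florian, M., Lenstra, J. K. and Rinnooy Kan, A. H. G., "Deterministic Production Planning: Algorithms and Complexity," *Management Sci.*, Vol. 26 (1980), pp. 669–679.
8. Frederickson, G. N. and Johnson, D. B., "The Complexity of Selection and Ranking in $X+Y$ and Matrices with Sorted Columns," *J. Comput. System Sci.*, Vol. 24 (1982), pp. 197–208.
9. Halman, N., Orlin, J. B. and Simchi-Levi, D., "Approximating the Nonlinear Newsvendor and Single-Item Stochastic Lot-Sizing Problems When Data Is Given by an Oracle," *Operations Res.*, Vol. 60 (2012), pp. 429–446.
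10. Hochbaum, D. S., "Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems," *Math. Operations Res.*, Vol. 19 (1994), pp. 390–409.
11. Horowitz, E. and Sahni, S., "Computing Partitions with Applications to the Knapsack Problem," *J. Assoc. Comput. Mach.*, Vol. 21 (1974), pp. 277–292.
12. Impagliazzo, R. and Paturi, R., "On the Complexity of $k$-SAT," *J. Comput. System Sci.*, Vol. 62 (2001), pp. 367–375.
13. Kortenkamp, U. H., Richter-Gebert, J., Sarangarajan, A. and Ziegler, G. M., "Extremal Properties of 0/1-Polytopes," *Discrete Comput. Geom.*, Vol. 17 (1997), pp. 439–448.
14. Nemirovski, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
15. Papadopoulos, K., "Monge Matrix Searching for Lot Sizing with Piecewise-Concave Production Costs," arXiv:2610.03277, 2026.
16. Sperner, E., "Ein Satz über Untermengen einer endlichen Menge," *Math. Z.*, Vol. 27 (1928), pp. 544–548.
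17. Schönhage, A. and Strassen, V., "Schnelle Multiplikation großer Zahlen," *Computing*, Vol. 7 (1971), pp. 281–292.
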